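# The set of turnpike integers of a finite Markov decision process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The turnpike integer $N(\alpha)$ of a finite Markov decision process with zero terminal reward is the horizon from which every optimal first decision is also optimal over the infinite horizon, at discount factor $\alpha$. We ask which integers occur as $\alpha$ ranges over $[0,1)$, and in what order. Call a process *tame* if, for $0<\alpha<1$, optimal stationary policies tie only in pairs whose values cross transversally, and $N$ is bounded near $\alpha=1$. Almost every process is tame. We prove that $N$ is piecewise monotone for every tame process, even when it is unbounded. A set of positive integers is the range of $N$ for some tame process with real data if and only if it contains 1 and either is finite or has bounded gaps. Without tameness, every set containing 1 occurs, and piecewise monotonicity can fail.

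*Key words:* Markov decision processes; planning horizons; value iteration; coupling

## 1. Introduction.

A planner who uses a rolling horizon solves an $n$-period problem, carries out its first decision, and starts again. Shapiro (1968) proved that in a finite discounted Markov decision process (MDP) this procedure is optimal once $n$ is large enough. The horizon from which this is guaranteed is the turnpike integer $N(\alpha)$.

Lewis and Paul (2019) studied $N$ as a function of the discount factor. They found that it can be unbounded near a *break point*, a discount factor at which the optimal stationary policy changes. In their leading example, $N$ equals 1 to the left of the break point and climbs through $3,4,5,\dots$ as the break point is approached from the right. They note that $N$ is not monotone on $[0,1)$, and suggest that any order in its behavior may be confined to the intervals between break points. Feinberg and He (2025) give further properties of $N$ and upper bounds for it.

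We ask how much of that staircase is forced: which values does $N$ take, and in what order? To our knowledge the question has not been considered before. Section 2 defines simple break points and tame MDPs, which are the generic cases. Our results are as follows.

- On each side of a simple break point, $N$ is locally monotone. For a tame MDP, $N$ is piecewise monotone on $[0,1)$ (Theorems 1 and 3).
- If $N$ is unbounded near a simple break point $a$ of an MDP with $S$ states, the gaps between its sufficiently large values there are at most $9H(S+\log_2H)$, where $H=1/(1-a)$. Gaps of order $SH$ occur for every $a\ge1/2$ (Theorem 2 and Proposition 2).
- The ranges of $N$ over tame MDPs are exactly the sets that contain 1 and are finite or have bounded gaps. Over all finite MDPs, they are exactly the sets that contain 1 (Theorems 3 and 4).

The constructions use real data, and the number of states may depend on the set. Three states already allow a great deal. Example 1 includes an MDP whose turnpike integers are the primes to the right of its break point and the non-primes to the left.

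Several earlier ideas are relevant. Lehrer et al. (2016) solved the analogous inverse problem for value functions. Oscillating sequences of finite horizon decisions go back to Brown (1965) and Bather (1973). Our main estimate, Lemma 1, bounds a quantity known in the restless bandit literature as marginal work (Niño-Mora 2001). Its proof uses the lattice path description of bandit strategies (Mandelbaum 1986). Lemma 2 is an interpolation estimate in the manner of Turán (1984). Our constructions represent signed quantities by differences of values, much as in Balaji et al. (2019). They obtain orbits with prescribed signs from a contraction, as in the anti-integrable method of Aubry and Abramovici (1990).

Section 2 fixes the notation and shows that tameness is generic. Section 3 opens with the three-state example and develops the local theory. Section 4 characterizes the range of $N$, and Section 5 concludes.

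## 2. Background and preliminaries.

Consider an MDP with $S$ states, finitely many actions, real rewards $r(x,b)$ and transition probabilities $p(y|x,b)$. Adding a constant to all rewards changes no decision, so they may be taken non-negative if desired. A decision rule $f$ has transition matrix $P_f$ and infinite horizon value $v^f_\alpha$.

Let $v_{n,\alpha}$ be the optimal $n$-horizon value, with $v_{0,\alpha}=0$, and let $v_\alpha=v_{\infty,\alpha}$. For $1\le n\le\infty$ put
$$w_{n,\alpha}(x,b)=r(x,b)+\alpha\sum_y p(y|x,b)\,v_{n-1,\alpha}(y),$$
and let $F^n(\alpha)$ be the set of rules that maximize $w_{n,\alpha}(x,\cdot)$ at every state.

**Definition 1.** A finite horizon $n$ *fails* at $\alpha$ if $F^n(\alpha)\not\subseteq F^\infty(\alpha)$. The *turnpike integer* $N(\alpha)$ is one more than the largest failing horizon, and is 1 if none fails. The *turnpike set* is $\{N(\alpha):0\le\alpha<1\}$.

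Clearly $N(0)=1$. The functions $v_{n,\alpha}$ and $v_\alpha$ are continuous and piecewise rational in $\alpha$, with finitely many pieces, and
$$\|v_{n,\alpha}-v_\alpha\|_\infty\le \alpha^n\|r\|_\infty/(1-\alpha) \tag{1}$$
(see Puterman 1994). We use two consequences. Throughout, a single point counts as an interval.

**(P1)** The set of $\alpha$ at which a given horizon fails is a finite union of intervals.

**(P2)** Each $a\in[0,1)$ has a neighborhood $J$ and an integer $n_1$ such that $F^n(\alpha)\subseteq F^\infty(a)$ for $\alpha\in J$ and $n_1<n\le\infty$.

For (P2), note that an action that is not optimal at $a$ loses by a positive margin, which persists by continuity and (1). In particular, $N$ is bounded near any point at which the optimal rule is unique.

**Definition 2.** A point $a\in(0,1)$ is a *simple break point* if $F^\infty(a)$ has exactly two elements $f,h$, and $v^h_\alpha-v^f_\alpha$ has a non-zero derivative at $a$. An MDP is *tame* if every $\alpha\in(0,1)$ with $|F^\infty(\alpha)|>1$ is a simple break point, and $N$ is bounded near 1.

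Since $F^\infty(a)$ is a product over the states, $f$ and $h$ differ at a single state $x^*$. We also write $f,h$ for their actions there, and $p_f,p_h$ for the corresponding rows of transition probabilities. Let
$$\Delta(\alpha)=r(x^*,h)+\alpha p_hv^f_\alpha-v^f_\alpha(x^*).$$
Then $v^h_\alpha-v^f_\alpha=\Delta(\alpha)(I-\alpha P_h)^{-1}\mathbf 1_{x^*}$. Hence $\Delta(a)=0$, and the derivative condition says that $\Delta'(a)\ne0$. We name the rules so that $\Delta'(a)>0$.

The *advantage* of $h$ at horizon $n$ is
$$D_n(\alpha)=w_{n,\alpha}(x^*,h)-w_{n,\alpha}(x^*,f),\qquad 1\le n\le\infty.$$
We use the same notation at any state with two actions $f,h$. We have $D_n\to D_\infty$, and $D_\infty=\Delta$ wherever the rule $f$ is optimal.

**Proposition 1.** *Fix transition probabilities that are all positive. The MDP is tame for Lebesgue almost every reward vector.*

*Proof.* The Bellman operator and the operators of the individual rules contract the span seminorm by a factor $\rho<1$ that does not depend on $\alpha$ (Puterman 1994, Section 6.6). Therefore the spans of $v_\alpha$ and $v^f_\alpha$ are bounded, and the span of $v_{n,\alpha}-v_\alpha$ is $O(\rho^n)$, uniformly in $\alpha$.

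Fix a rule $f$ and the rewards of its actions. For each pair $(x,b)$ with $b\neq f(x)$, the function
$$\psi_{x,b}(\alpha)=v^f_\alpha(x)-\alpha\sum_y p(y|x,b)v^f_\alpha(y)$$
is bounded and rational, and does not depend on the remaining rewards. The following hold for almost every choice of those rewards.

1. No $r(x,b)$ is a critical value of $\psi_{x,b}$ or equals $\psi_{x,b}(1-)$.
2. For no $\alpha$ do two different pairs satisfy $r(x,b)=\psi_{x,b}(\alpha)$.

The first condition excludes finitely many values, and the second excludes finitely many plane curves. By Fubini's theorem, almost every reward vector satisfies both for every $f$.

If $f\in F^\infty(\alpha)$, then $b$ is optimal at $x$ exactly when $r(x,b)=\psi_{x,b}(\alpha)$. So every tie is a simple break point. If $f$ is optimal for all $\alpha$ near 1, then condition 1 shows that every other action loses there by a margin bounded away from zero. The span estimate now bounds $N$ near 1. ∎

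## 3. Turnpike integers near a simple break point.

The following example shows what a general theorem has to allow for.

**Example 1.** Partition the positive integers in any way into sets $L\ni1$ and $R\ni2$. We construct a tame MDP in which $N$ increases through exactly the elements of $L$ on $[0,\frac12)$, and decreases through exactly the elements of $R$ on $(\frac12,1)$. For instance, $R$ may be the set of primes. Only the parameter $\theta$ below depends on the partition.

| State, action | Reward | Probabilities of states 0, 1, 2 |
|---|---|---|
| $0,f$ | $1/4$ | $(15,25,20)/60$ |
| $0,h$ | $-1/4$ | $(25,15,20)/60$ |
| $1$ | $\theta/4-6$ | $(21,20,19)/60$ |
| $2$ | $30\theta$ | $(20,20,20)/60$ |

Suppress $\alpha$ from the notation. The optimality equations give $D_{n+1}=-\frac12+\frac\alpha6(v_n(0)-v_n(1))$ and, for $n\ge1$,
$$v_n(0)-v_n(2)=\tfrac12|D_n|-30\theta,$$
$$v_n(0)-v_n(1)=\tfrac12|D_n|+6-\tfrac\theta4-\tfrac{\alpha}{60}\big(v_{n-1}(0)-v_{n-1}(2)\big).$$
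Hence $D_1=-\frac12$, $D_2=\alpha-\frac12+\frac{\alpha(1-\theta)}{24}$, and
$$D_{n+1}=\Big(\alpha-\frac12\Big)\Big(1+\frac{\alpha\theta}{12}\Big)+\frac{\alpha}{12}|D_n|-\frac{\alpha^2}{720}|D_{n-1}|,\qquad n\ge2. \tag{2}$$
The numbers $d_n=D_n(\frac12)$ therefore satisfy
$$d_1=-\frac12,\qquad d_2=\frac{1-\theta}{48},\qquad d_{n+1}=\frac{|d_n|}{24}-\frac{|d_{n-1}|}{2880}. \tag{3}$$

For $n\ge1$, let $s_n=1$ if $n+2\in L$ and $s_n=-1$ otherwise. The equations
$$t_n=\frac{s_n}{5(1-t_{n+1})},\qquad n\ge1,$$
have a solution with $0<|t_n|\le\frac13$, because the right side defines a contraction on the sequences bounded by $\frac13$. Put $\theta=1-t_1$. Induction in (3) gives $d_{n+1}=t_n|d_n|/24$. Thus $0<|d_{n+1}|\le|d_n|/72$, and $d_n>0$ exactly when $n+1\in L$.

Since $\theta\in[\frac23,\frac43]$, induction in (2) gives $|D_n|\le1$ on $[0,1]$. It also gives $|D_n'-1|\le\frac12$ for $n\ge2$, apart from finitely many points, because $\frac16+\frac{5}{24}+\frac{7}{1440}<\frac12$. So for $n\ge2$ the function $D_n$ has a single zero $a_n$, and
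$$\tfrac23|d_n|\le|a_n-\tfrac12|\le2|d_n|.$$
These distances decrease strictly to zero, and $a_n<\frac12$ exactly when $n+1\in L$. The slope bounds pass to $D_\infty$, so $\frac12$ is the only tie and is a simple break point.

At $\alpha<\frac12$ the failing horizons are those $n\ge2$ with $a_n\le\alpha$. At $\alpha>\frac12$ they are 1 and those $n\ge2$ with $a_n\ge\alpha$. In particular $N(a_n)=n+1$, and $N=2$ near 1. This proves the claims.

At the break point of this example, the optimal first actions can follow any pattern as the horizon grows. Three features nevertheless hold for every pattern:

- $N$ is monotone on each side of the break point.
- No integer appears on both sides.
- The two sides together leave no long gaps.

We show that, for large integers, all three hold at every simple break point near which $N$ is unbounded.

### 3.1. Monotonicity.

Using $h$ now could reduce the number of later opportunities to use it. The first lemma says that this loss never offsets the initial use, whatever schedule is followed afterwards.

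Let $f,h$ be rules that differ only at $x^*$. For a policy $\pi=(\pi_0,\pi_1,\dots)$ with each $\pi_t\in\{f,h\}$, put
$$W_\alpha(\pi)=\mathbb E^\pi_{x^*}\sum_{t\ge0}\alpha^t\,\mathbf 1\{X_t=x^*,\ \pi_t=h\}.$$

**Lemma 1.** *For every $\alpha\in(0,1)$ and every sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ in $\{f,h\}$, the difference $G_\sigma(\alpha)=W_\alpha(h,\sigma)-W_\alpha(f,\sigma)$ satisfies*
$$1-\alpha\le G_\sigma(\alpha)\le\frac1{1-\alpha}.$$

*Proof.* The upper bound is immediate. For the lower bound, note that the law of the time needed to return to $x^*$ depends only on the action taken at $x^*$. Take independent return times $\tau^f_1,\tau^f_2,\dots$ and $\tau^h_1,\tau^h_2,\dots$ with these two laws. They take values in $\{1,2,\dots,\infty\}$. Assign to the lattice point $(i,j)$, $i,j\ge0$, the time
$$t(i,j)=\tau^f_1+\dots+\tau^f_i+\tau^h_1+\dots+\tau^h_j .$$

Draw an arrow at each point other than the origin. It points to $(i,j+1)$ if $t(i,j)<\infty$ and $\sigma_{t(i,j)}=h$, and to $(i+1,j)$ otherwise. The *upper path* steps from the origin to $(0,1)$ and then follows the arrows. The *lower path* steps to $(1,0)$ and then follows the same arrows.

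Along either path, each step uses a new return time whose type is determined by those already used. The times along the upper path thus have the law of the successive visits to $x^*$ under $(h,\sigma)$, with upward steps marking the uses of $h$. The same holds for the lower path and $(f,\sigma)$.

After equally many steps the two paths lie on the same antidiagonal. Their difference in height is 1 after the first step and changes by at most 1 per step. If it reaches 0, the paths coincide from then on. So the difference is never negative.

Consequently, if the lower path makes its $j$th upward step from $(i,j-1)$, the upper path makes its $j$th upward step from some $(i',j-1)$ with $i'\le i$. Since $t(i',j-1)\le t(i,j-1)$, the $j$th use of $h$ comes no later on the upper path. The first use comes at time 0 on the upper path and at time at least 1 on the lower path. Summing the discounts over $j$ and taking expectations gives $G_\sigma\ge1-\alpha$. ∎

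**Theorem 1.** *Let $a$ be a simple break point and $H=1/(1-a)$. There are a compact interval $J$ with $a$ in its interior and an integer $n_0$ such that*
$$\frac{2\Delta'(a)}{3H}\le\frac{D_n(\beta)-D_n(\alpha)}{\beta-\alpha}\le\frac{4H\Delta'(a)}{3} \tag{4}$$
*for all $\alpha<\beta$ in $J$ and $n_0\le n\le\infty$. Moreover:*

*(a) For $n\ge n_0$ there is $a_n\in J$ such that, on $J$, the set $F^n(\alpha)$ is $\{f\}$, $\{f,h\}$ or $\{h\}$ according as $\alpha<a_n$, $\alpha=a_n$ or $\alpha>a_n$. We have $a_n\to a$.*

*(b) For some $\delta>0$, $N$ is non-decreasing on $(a-\delta,a)$ and non-increasing on $(a,a+\delta)$.*

*(c) No integer greater than $n_0$ is a value of $N$ on both sides of $a$ in $J$.*

*Proof.* Take a compact $J\subset(0,1)$ and $n_1$ as in (P2), and write $e_n=v_{n,\alpha}-v^f_\alpha$. For $n>n_1$ and $g\in F^n(\alpha)\subseteq\{f,h\}$,
$$e_n=\Delta\,\mathbf 1\{g=h\}\,\mathbf 1_{x^*}+\alpha P_ge_{n-1},\qquad D_n=\Delta+\alpha(p_h-p_f)e_{n-1}.$$
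Let $k=n-n_1$. Choose $\sigma_t\in F^{n-t}(\alpha)$ for $1\le t<k$, and put $\sigma_t=f$ for $t\ge k$. Iterating the first identity and substituting it in the second gives
$$D_n=\Delta\,G_\sigma+\alpha^k(p_h-p_f)P_{\sigma_1}\cdots P_{\sigma_{k-1}}e_{n_1}. \tag{5}$$

Outside a finite subset of $J$, the sequence $\sigma$ can be kept locally constant and $e_{n_1}$ is differentiable, with a derivative bounded on $J$. The derivative of the last term in (5) therefore tends to zero as $n\to\infty$, uniformly in $\sigma$ and $\alpha$.

The polynomial $G_\sigma$ has coefficients in $[-1,1]$, so $|G'_\sigma|\le(1-\alpha)^{-2}$. Since $\Delta(a)=0$, Lemma 1 lets us shrink $J$ so that
$$\frac{3\Delta'(a)}{4H}\le\Delta'G_\sigma+\Delta G_\sigma'\le\frac{5H\Delta'(a)}4$$
on $J$ for every $\sigma$. As $D_n$ is continuous, (4) follows for all large $n$, and then for $n=\infty$ by taking limits.

We have $D_n(a)\to D_\infty(a)=0$. By (4), after increasing $n_0$, each $D_n$ with $n\ge n_0$ has a unique zero $a_n\in J$, and $a_n\to a$. This proves (a).

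A horizon $n\ge n_0$ fails at $\alpha\in J$ exactly when $a<\alpha\le a_n$ or $a_n\le\alpha<a$. This proves (c). By (P1), on a small enough one-sided neighborhood of $a$, each horizon below $n_0$ fails either everywhere or nowhere. So the set of failing horizons can only grow as $\alpha$ approaches $a$ from either side. This proves (b). ∎

### 3.2. Gaps between turnpike integers.

By Example 1, the values of $N$ on one side of a simple break point can be arbitrarily sparse. The next lemma will show that the two sides cannot both be sparse.

**Lemma 2.** *Let $P$ be an $S\times S$ stochastic matrix, $u$ a row vector, $y$ a column vector, and $0<\alpha<1$. Put $\ell_j=u(\alpha P)^jy$. If $t$ is a positive integer with $\alpha^t\le\frac14$, then*
$$|\ell_j|\le5^{S-1}\,2^{-\lfloor j/t\rfloor}\sup_{i\ge0}|\ell_i| .$$

*Proof.* The eigenvalues $z_1,\dots,z_S$ of $M=(\alpha P)^t$ have modulus at most $\frac14$. Newton's interpolation formula and the Cayley–Hamilton theorem give
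$$M^q=\sum_{k=0}^{\min(q,S-1)}c_k\prod_{i=1}^k(M-z_iI),$$
where $c_k$ is the sum of the $\binom qk$ monomials of degree $q-k$ in $z_1,\dots,z_{k+1}$.

Write $j=qt+s$ with $0\le s<t$. Multiply on the left by $u$ and on the right by $(\alpha P)^sy$, and expand the products. This bounds $|\ell_j|$ by $\sup_i|\ell_i|$ times
$$\sum_{k<S}\binom qk4^{-(q-k)}(5/4)^k\le5^{S-1}2^{-q}.\qquad∎$$

**Theorem 2.** *Suppose that $N$ is unbounded near the simple break point $a$, and let $H=1/(1-a)$. For every neighborhood of $a$ and all sufficiently large $n$, there is an $\alpha$ in that neighborhood with*
$$n<N(\alpha)\le n+9H(S+\log_2H).$$

*Proof.* Since $N$ is unbounded, $a_k\ne a$ for infinitely many $k$. Given $n\ge n_0$, let $m$ be the largest index that maximizes $|a_k-a|$ over $k\ge n$. Put $\alpha=a_m$ and $\varepsilon=|\alpha-a|>0$. Note that $\alpha\to a$ as $n\to\infty$. Horizon $m$ fails at $\alpha$ and no later horizon does, so $N(\alpha)=m+1$.

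Let $g$ be the unique element of $F^\infty(\alpha)$. By the choice of $m$, we have $g\in F^k(\alpha)$ for every $k\ge n$. Value iteration at $\alpha$ is therefore linear from horizon $n$ on, and
$$\ell_j:=D_{n+j}(\alpha)-D_\infty(\alpha)=\alpha(p_h-p_f)(\alpha P_g)^j(v_{n-1,\alpha}-v_\alpha).$$

For $k\ge n$ we have $|\alpha-a_k|\le2\varepsilon$, so (4) gives $0\le D_k(\alpha)/D_\infty(\alpha)\le4H^2$. Hence $|\ell_j|\le4H^2|D_\infty(\alpha)|$ for all $j$. On the other hand, $|\ell_{m-n}|=|D_\infty(\alpha)|>0$.

Take $t=\lceil2H\rceil\le3H$. Then $a^t\le e^{-2}$, so $\alpha^t\le\frac14$ for large $n$. Lemma 2 yields $2^{\lfloor(m-n)/t\rfloor}\le4H^25^{S-1}$. Therefore
$$m+1-n\le t\big(3+2\log_2H+(S-1)\log_25\big)\le9H(S+\log_2H).\qquad∎$$

The rewards and transition probabilities affect how large $n$ must be, but they do not enter the bound. The term $SH$ cannot be improved by more than a constant factor.

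**Proposition 2.** *Let $\frac12\le a<1$, $H=1/(1-a)$ and $k\ge1$. There is an MDP with $2k+3$ states and a simple break point at $a$ such that, on a neighborhood of $a$, $N$ is unbounded and omits infinitely many blocks of $\lfloor kH/2\rfloor$ consecutive integers.*

*Proof.* For a large integer $M$, write
$$\varphi(n)=\sin^{2k}(\pi n/M)=\sum_{j=0}^kc_j\cos(2\pi jn/M).$$
Split the orthogonal complement of $\mathbf 1$ in $\mathbb R^{2k+2}$ orthogonally into a line $V_0$ and planes $V_1,\dots,V_k$. Let the linear map $O$ fix $\mathbf 1$ and $V_0$, and rotate $V_j$ by $2\pi j/M$. Choose unit vectors $y_j\in V_j$, and put $y=\sum y_j$ and $u=\sum c_jy_j^{\top}$. Then $uO^ny=\varphi(n)$.

Let $\Pi$ be the uniform stochastic matrix. For large $M$, the matrix $Q=aO+(1-a)\Pi$ is stochastic, since $O$ is close to the identity. Take the Markov chain $Q$ with reward vector $(I-aQ)y$. Add a state with two reward-free actions that enter the chain, with $p_f$ uniform and $p_h=p_f+\eta u$ for a small $\eta>0$. Then
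$$D_n(\alpha)=\eta\alpha\,u\sum_{j=0}^{n-2}(\alpha Q)^j(I-aQ)y,$$
so that
$$D_n(a)=-\eta a^{2n-1}\varphi(n-1),\qquad D_\infty'(a)=\eta\sum_{j\ge0}a^{2j}\varphi(j)>0.$$

Thus $a$ is a simple break point. Since $D_n'\to D_\infty'$ uniformly near $a$,
$$a_n-a=(c+o(1))\,a^{2n}\varphi(n-1)\quad\text{for some }c>0.$$
So $N$ is unbounded near $a$, and a large value $n+1$ can occur there only if $a_n>a_{n+1}$.

For $1\le i<\lfloor kH/2\rfloor$ we have $(1+1/i)^{2k}>e^{2k/(i+1)}\ge e^{4/H}\ge a^{-2}$. If $M$ is large, it follows that $a^2\varphi(i+1)>\varphi(i)$ for $0\le i<\lfloor kH/2\rfloor$. Hence $a_n<a_{n+1}$ whenever $n$ is large and $n-1$ is congruent to such an $i$ modulo $M$. ∎

## 4. The turnpike set.

We now turn to the whole interval $[0,1)$. An infinite set of positive integers has *bounded gaps* if the differences between its consecutive elements are bounded.

### 4.1. Prescribing the advantages.

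We need two construction lemmas. The first turns recursions into MDPs.

**Lemma 3.** *For $1\le i\le K$, let $(q^i_t)_{t\ge0}$ be a real sequence such that $\lambda^{-t}q^i_t$ is eventually periodic for some $\lambda\in(0,1]$. Let $A^{ij}_k,B^{ij}_k$, with $k\ge1$, be finitely many real numbers satisfying $\sum_{j,k}(|A^{ij}_k|+2|B^{ij}_k|)<1$ for each $i$. There is a finite MDP with $K$ two-action states, and one action at every other state, whose advantages satisfy*
$$D^i_n=\sum_{t<n}q^i_t\alpha^t+\sum_{j,k}\alpha^k\big(A^{ij}_kD^j_{n-k}+B^{ij}_k|D^j_{n-k}|\big),\qquad n\ge1,$$
*where $D^j_n=0$ for $n\le0$.*

*Proof.* Accompany each two-action state $x_j$ by one-action states $x_j^f$, $x_j^h$ and $\bar x_j$. These copy the reward and transitions of $f$, of $h$, and of their equal mixture. Then
$$D^j_n=v_n(x_j^h)-v_n(x_j^f),\qquad |D^j_n|=2\big(v_n(x_j)-v_n(\bar x_j)\big).$$

Suppose that $h$ at $x_i$ enters, with probability $p$, a reward-free path that reaches a state $y$ after $k$ steps. Suppose that $f$ does the same with $y'$ in place of $y$. This contributes $p\alpha^k(v_{n-k}(y)-v_{n-k}(y'))$ to $D^i_n$, where $v_n=0$ for $n\le0$. Each term of the second sum arises in this way, using probability $|A^{ij}_k|$ or $2|B^{ij}_k|$. Exchanging $y$ and $y'$ changes its sign.

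A probability $p_0>0$ remains. With this probability, $f$ leads to a reward-free absorbing state, and $h$ leads to a chain whose expected reward $t\ge1$ periods after the decision is $q^i_t/p_0$. Such a chain consists of a path followed by a cycle, with absorption probability $1-\lambda$ at each step of the cycle. Finally, give $h$ the immediate reward $q^i_0$ and $f$ the reward 0. ∎

Call $n$ a *record* of a real sequence $(y_n)$ if $y_n\ne0$ and $|y_n|>|y_k|$ for every $k>n$ such that $y_k$ has the same sign as $y_n$.

**Lemma 4.** *Let $m,T,U$ be positive integers, $0<\mu<a<1$ and $0<\varepsilon\le\frac14$. Let $A,B$ satisfy $\kappa:=|A|a^{-U}+|B|a^{-T}\le\varepsilon/8$. Let $d_n\to0$ be a real sequence with $d_n=0$ for $n\le m$, and put*
$$\beta_n=d_n-Ad_{n-U}-B|d_{n-T}|.$$
*Suppose that $\mu^{-n}\beta_n$ is eventually periodic. Then for every sufficiently small $\delta>0$ there are a tame MDP and numbers $\rho_n\in[1-\varepsilon,1+\varepsilon]$ such that:*

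*(a) the optimal rule is unique at every discount factor other than $a$;*

*(b) $N=1$ on $[0,a-\delta]$ and $N=m+1$ on $[a+\delta,1)$;*

*(c) the turnpike set is $\{1,m+1\}\cup\{n+1:n\text{ is a record of }(\rho_nd_n)\}$.*

*Proof.* Put $z=\alpha/a$ and $\omega=z^m-1$. Let $\omega_n$ consist of the terms of $\omega$ of degree less than $n$. Thus $\omega_n$ is $0$ for $n\le0$, is $-1$ for $1\le n\le m$, and is $\omega$ for $n>m$. Let
$$Q_n=\sum_{0\le t<n}(\beta_{t+1}-\beta_t)z^t.$$
Since $\mu<a$, the $Q_n$ and their derivatives are bounded by a constant $c$ on $0\le z\le1/a$.

For a small $\tau>0$, apply Lemma 3 with $K=1$, with coefficients $Aa^{-U}$ and $Ba^{-T}$ at delays $U$ and $T$, and with
$$\sum_tq_t\alpha^t=(1-Az^U+Bz^T)\,\omega+\tau Q_\infty .$$
This gives
$$D_n=\omega_n+\tau Q_n+Az^U(D_{n-U}-\omega_{n-U})+Bz^T(|D_{n-T}|+\omega_{n-T}). \tag{6}$$
By induction, $D_n=-1$ for $1\le n\le m$. Each bracket in (6) therefore vanishes when its index is at most $m$. For $n>m$, induction then gives
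$$D_n(a)=\tau d_n,\qquad |D_n-\omega|\le2c\tau+4\kappa|\omega| .$$

Given $\delta$, choose $\tau\le\delta$ so small that $|D_n-\omega|\le|\omega|/2$ whenever $n>m$ and $|\alpha-a|\ge\delta$. For $|\alpha-a|\le\delta$, both $\omega$ and $D_n$ are $O(\delta)$, uniformly in $n>m$. Differentiating (6) with respect to $z$ there, away from finitely many points, yields
$$|D_n'-m|\le O(\delta)+\kappa\Big(2m+\max_{m<k<n}|D_k'-m|\Big),$$
where an empty maximum is zero. For small $\delta$ it follows that $|D_n'-m|\le\varepsilon m/2$.

Hence, for $n>m$, $D_n$ has the sign of $\alpha-a_n$ on all of $[0,1)$, where
$$|a_n-a|<\delta,\qquad a_n-a=-\frac{a\tau}{m}\rho_nd_n,\qquad \rho_n\in[1-\varepsilon,1+\varepsilon].$$
The estimates pass to $D_\infty$, which vanishes at $a$. So $a$ is the only tie, and it is a simple break point.

At $\alpha<a$ the failing horizons are those $n>m$ with $a_n\le\alpha$. At $\alpha>a$ they are $1,\dots,m$ and those $n>m$ with $a_n\ge\alpha$. This gives (b), (c) and tameness. ∎

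We also use the fact that the turnpike integer of a disjoint union of two MDPs is the larger of their turnpike integers.

### 4.2. Tame processes.

We can now prove the main result.

**Theorem 3.** *(a) For a tame MDP, $[0,1)$ is a finite union of intervals on each of which $N$ is monotone.*

*(b) A set $C$ of positive integers is the turnpike set of a tame MDP if and only if $1\in C$ and $C$ is finite or has bounded gaps.*

*Proof.* Consider a tame MDP. On some interval $(0,\delta)$ a single rule is uniquely optimal. The loss of every other action is a positive rational function there, so it is at least $c\alpha^k$ near 0, for some $c>0$ and $k$. By (1), $w_{n,\alpha}-w_{\infty,\alpha}=O(\alpha^n)$ near 0, uniformly in $n$. Thus $N$ is bounded near 0.

By (P2), tameness and compactness, $N$ is bounded outside any neighborhood of the finitely many break points. By (P1), it is a step function with finitely many steps on any interval where it is bounded. Theorem 1(b) now gives (a). If the turnpike set is infinite, $N$ is unbounded near some break point, and Theorem 2 shows that the set has bounded gaps. This proves necessity in (b).

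For sufficiency, the set $\{1\}$ is realized by any MDP without choices. Otherwise let $m+1$ be the least element of $C\setminus\{1\}$, and put $E=\{n>m:n+1\in C\}$.

*Case 1: $C$ is finite.* Apply Lemma 4 with $d_n=2^{-n}\mathbf 1\{n\in E\}$, $A=B=0$, $\varepsilon=\frac14$ and any $a\in(0,1)$. The records of $(\rho_nd_n)$ are exactly the elements of $E$.

*Case 2: $C$ has bounded gaps.* Choose $g$ so that any $g$ consecutive integers greater than $m$ include an element of $E$. Cut the integers greater than $m$ into consecutive blocks of length $g$, and label the blocks cyclically by $0,1,2,3$. Let $E_1$ be the part of $E$ in blocks labeled 0 or 1, and let $E_2=E\setminus E_1$.

We first realize $E_1$. The blocks labeled 2 and 3 will carry signs that encode it. For $n>m$ define $c_n$ and $s_n$ as follows.

| Label of the block of $n$ | $c_n$ | $s_n$ |
|---|---|---|
| 0 | 2 | $+1$ |
| 1 | 2 | $-1$ |
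| 2 or 3 | 1 | $+1$ if $n-2g\in E$, and $-1$ otherwise |

Put $\gamma=1/(100g)$, $\mu=1-10\gamma^2$ and $\varepsilon=\gamma^2$, and fix any $a\in(\mu,1)$. For any $T>2g$, the contraction principle gives a bounded solution of
$$\xi_n=s_n\big(c_n+\gamma\xi_{n+2g}+\gamma^2\xi_{n+T}\big),\qquad n>m. \tag{7}$$
It satisfies $|\xi_n|\le3$ and $|\xi_n-s_nc_n|\le4\gamma$. In particular, $|\xi_n|$ equals the bracket in (7).

Let $d_n=\mu^n\xi_n$ for $n>m$, and let $U=T-2g$. Solving (7) for its last term gives, for $n>m+T$,
$$d_n=-\gamma^{-1}\mu^Ud_{n-U}+\gamma^{-2}\mu^T|d_{n-T}|-\gamma^{-2}\mu^nc_{n-T}.$$
The sequence $(c_n)$ is periodic and $\mu<a$. So for large $T$, Lemma 4 applies with $A=-\gamma^{-1}\mu^U$ and $B=\gamma^{-2}\mu^T$.

It remains to find the records of $y_n=\rho_nd_n$. In blocks labeled 0 or 1, equation (7) shows that $|\xi_n|$ is within $7\gamma^2$ of $2+\gamma s_{n+2g}$. In the other blocks, $|\xi_n|\le1+4\gamma$. Therefore
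$$\big|\mu^{-n}|y_n|-(2+\gamma)\big|\le10\gamma^2\quad(n\in E_1),\qquad \mu^{-n}|y_n|\le2-\gamma+10\gamma^2\quad(n\notin E_1).$$
Every $n\in E_1$ is a record, because $\mu(2+\gamma+10\gamma^2)<2+\gamma-10\gamma^2$.

Now let $n>m$ with $n\notin E_1$. Consider the next block labeled 0 if $s_n=1$, or the next block labeled 1 if $s_n=-1$. It contains some $k\in E_1$ with $s_k=s_n$ and $n<k\le n+5g$. Since $\mu^{5g}\ge1-\gamma/2$,
$$\mu^{-n}|y_k|\ge2-\gamma/2-10\gamma^2>2-\gamma+10\gamma^2 .$$
So $n$ is not a record. We have obtained a tame MDP with turnpike set $\{1,m+1\}\cup(E_1+1)$, whose break point is any prescribed number in $(\mu,1)$.

Shifting the labels by two does the same for $E_2$. Give the two MDPs break points $a'<a''$, take $\delta<(a''-a')/2$, and form their disjoint union. It is tame. The second MDP has $N=1$ on $[0,a'+\delta]$, and the first has $N=m+1$ on $[a'+\delta,1)$. So the turnpike set of the union is $C$. ∎

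**Remark 1.** In the last construction, $N$ tends to infinity at both ends of $(a',a'')$. The intervals in Theorem 3(a) therefore cannot in general be taken to be the intervals between break points.

### 4.3. Processes that are not tame.

Both parts of Theorem 3 depend on tameness. We begin with part (b).

**Theorem 4.** *Every set $C$ of positive integers that contains 1 is the turnpike set of a finite MDP.*

*Proof.* By Theorem 3 we may assume that $C$ is infinite. Choose $k\ge2$ and $m\ge k+2$ with $k+1,m+1\in C$. As in Example 1, choose $\theta\in[\frac23,\frac43]$ so that the sequence (3) has $|d_j|$ strictly decreasing and, for $j\ge2$, has $d_j>0$ exactly when $j+k+2\in C$.

Put $z=2\alpha$ and $D^+=(D+|D|)/2$. For small $\tau>0$, Lemma 3 provides an MDP with three two-action states such that, for $n\ge1$,
$$\begin{aligned}
D^1_n&=-1+2z^{k-1}\mathbf 1\{n\ge k\}-2z^k\mathbf 1\{n>k\},\\
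D^2_n&=-\frac\alpha2(D^1_{n-1})^+-\frac{\theta\alpha^2}{48}(D^1_{n-2})^++\frac\alpha{24}|D^2_{n-1}|-\frac{\alpha^2}{2880}|D^2_{n-2}|,\\
D^3_n&=-1+z^m\mathbf 1\{n>m\}-\tau\alpha(D^2_{n-1})^+ .
\end{aligned}$$

At the first state, $D^1_n\le-\frac12$ for every horizon $n\ne k$. So only horizon $k$ can fail there, and it does not fail when $\alpha<\frac14$. Let $\chi(\alpha)=(D^1_k)^+$, which is positive for $\alpha\ge\frac12$.

At the second state, $D^2_n=0$ for $n\le k$, and (3) gives $D^2_{k+j}=\chi(\alpha)\alpha^jd_j$ for $j\ge1$. Hence $D^2_\infty$ vanishes identically, and this state causes no failure.

At the third state, $D^3_\infty=z^m-1$. No horizon fails there when $\alpha\le\frac12$. When $\alpha>\frac12$, the horizons $1,\dots,m$ fail, and a horizon $n>m$ fails exactly when
$$z^m-1\le\tau\chi(\alpha)\,\alpha^{n-k}\,d^+_{n-k-1}. \tag{8}$$
This requires $n+1\in C$.

Conversely, take $\tau$ so small that (8) is false at $\alpha=1$ for every $n$. If $n>m$ and $n+1\in C$, then (8) is strict at $\alpha=\frac12$, so equality holds at some $\alpha\in(\frac12,1)$. No later horizon fails at this point, because $|d_j|$ decreases. Thus $N(\alpha)=n+1$.

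The turnpike set of this MDP is therefore contained in $C$ and includes every element of $C$ greater than $m+1$. Also $N=1$ on $[0,\frac14)$. Take its disjoint union with the MDP from Case 1 of Theorem 3 for the set $C\cap[1,m+1]$, with $a=\frac18$ and $\delta<\frac18$. The union has turnpike set $C$. ∎

Part (a) can fail as soon as two states tie at the same discount factor.

**Example 2.** By Lemma 3 there is an MDP with two two-action states and
$$D^1_n=-1+\alpha+\dots+\alpha^{n-1},\qquad D^2_n=\frac\alpha4|D^1_{n-1}|+\frac{\alpha^2}{12}D^1_{n-2}.$$
Both states tie at $\frac12$, and $h$ is uniquely optimal at both for $\alpha>\frac12$.

For $n\ge3$, let $a_n$ be the positive zero of $D^1_n$, and let $b_n\in(a_{n+1},a_n)$ be the positive zero of $D^1_n+\alpha^n/2$. These points decrease to $\frac12$. At $a_n$ we have $D^2_{n+1}<0$, so $N(a_n)\ge n+2$.

At $\alpha=b_n$ we have $D^1_n<0<D^1_{n+1}$ and
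$$D^2_{n+1}=\frac{\alpha^{n+1}(1-\alpha)}{24}>0,\qquad D^2_{n+2}=\frac{\alpha^{n+1}(3-\alpha)}{24}>0.$$
All later advantages are positive, so $N(b_n)=n+1$. For $n\ge4$ we have $b_n<a_n<b_{n-1}$, and $N$ is larger at the middle point than at the other two. Hence $N$ is not monotone on any right neighborhood of $\frac12$.

## 5. Discussion and conclusion.

At a simple break point, the pattern of optimal first decisions across horizons can be arbitrary, even with three states. The dependence on the discount factor is much more orderly. Near the break point, each sufficiently long horizon changes its decision exactly once, in the same direction as the infinite horizon problem.

This bears on the proposal of Lewis and Paul (2019) to plan with the largest turnpike integer over a list of plausible discount factors. If a closed range of discount factors lies on one side of a simple break point and close enough to it, the endpoint nearest the break point gives the maximum over the whole range. Example 2 shows that with simultaneous ties, checking both endpoints may not suffice.

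Three questions remain open. We do not know whether the term $H\log_2H$ in Theorem 2 is needed. We have not characterized the pairs of sets that can occur on the two sides of a single simple break point. Finally, only countably many turnpike sets can come from rational data, and it would be interesting to describe them.
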